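# What Does Perfect Unlearning Quality Certify? A Sharp Converse to Zero Grounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The unlearning sample inference game of Tu, Hu and Ma scores an unlearning algorithm by how well an adversary can tell forgotten data from unseen data. Its main guarantee, zero grounding, gives retraining a perfect score. We ask whether anything else can earn that score. Perfect Unlearning Quality on all datasets forces exact unlearning if and only if the data universe has at least twice as many points as the training set. Above this threshold the converse is stable, but the best constant is exponential in the training set size. Even when one point is forgotten, an algorithm at constant distance from exact unlearning can hold every adversary to an exponentially small advantage on every dataset. We also determine how many bits about the forget set can be released alongside a given learner without affecting the score. Finally, we show that the *SWAP* test, with its adversary chosen after the split, measures the distance to exact unlearning within a factor of two on large universes.

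## 1 Introduction

*Machine unlearning* lets a model provider honor deletion requests without training again from the beginning [4]. Most practical methods have no certificate, so they are judged by how well they resist membership inference attacks (MIAs). The value of such an evaluation depends on what follows when every attack fails.

Tu, Hu and Ma [18] put this kind of evaluation on a formal footing. Their game splits a dataset at random into retain, forget and test sets. An adversary sees the unlearned model and must decide whether its samples come from the forget set or the test set. One minus the best advantage is the *Unlearning Quality* $\mathcal Q$. They prove that retraining has $\mathcal Q=1$, and that certified removal with small parameters keeps $\mathcal Q$ near $1$.

Both guarantees lead from good unlearning to a good score. An evaluator needs the opposite implication, and there is reason to doubt it. The adversary does not know the retain set, so leakage may cancel in the average over splits, in the same way that an attack's bias cancels under zero grounding. On the other hand, the challenger never sees the test set, so any cancellation must work for all test sets at once.

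In this work, we determine how much cancellation is possible. Let $r$ and $k$ be the sizes of the retain and forget sets, and let $t=r+k$. Our contributions are the following.

- **A sharp converse.** Having $\mathcal Q=1$ on every dataset from an $N$-point universe implies exact unlearning if and only if $N\ge 2t$. This holds for all $r,k\ge1$ (Theorem 3.3).
- **Exponential instability.** For $N\ge2t$, the distance to exact unlearning is at most $2^{O(t)}$ times the average advantage (Theorem 3.4). A factor $2^{\Omega(r)}$ is necessary for every $N$ and $k$, including $k=1$ (Theorem 3.5).
- **Hidden capacity.** We give matching bounds on the length of a secret about the forget set that escapes the game but can be read by anyone holding the retain set (Theorem 3.6).
- **A sound use of the *SWAP* test.** Optimizing the adversary separately for each swap pair removes the exponential loss (Proposition 3.7).

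## 2 Related work

### 2.1 Machine unlearning

Exact unlearning asks that the unlearned model have the law of a model trained on the retain set. Certified removal [8] relaxes this to $(\epsilon,\delta)$-indistinguishability. As in [15], we allow any reference learner that sees only the retain set. A converse needs this freedom, because an algorithm with constant output has $\mathcal Q=1$.

### 2.2 Machine unlearning evaluation

The closest results fall into three groups. Appendix A credits the mathematical tools.

- **Game-based evaluation.** Hayes et al. [10] and Tu et al. [18] compare forgotten samples with unseen ones. Brimhall et al. [3] ask an adversary who knows the retain and forget sets to distinguish unlearned from retrained models, so closeness to retraining is their definition. Sarmasarkar et al. [15] fix the retain set and turn successful attacks into lower bounds on $\epsilon$. We study the consequences of the failure of all attacks when the retain set is hidden.
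- **Limits of verification.** Thudi et al. [17] forge training histories. Che et al. [5] construct leakage that loss-based scores miss, and the mimicry attack [19] defeats black-box verification by serving models selectively. Our counterexamples follow the protocol, release the whole model, and withstand every white-box adversary.
- **Limits of privacy auditing.** Keinan et al. [13] show that uncertainty about the other records can hide leakage from one-run audits, with XOR as the basic example. This *interference* is the closest earlier idea. In their setting XOR hides a record perfectly. In the game of [18], we show that perfect hiding becomes impossible at exactly $N=2t$, while exponentially good hiding remains possible.

We know of no earlier converse to zero grounding.

## 3 Soundness of the evaluation framework

### 3.1 Preliminaries

Fix $r,k\ge1$ and put
$$t=r+k,\qquad n=r+2k,\qquad \alpha=k/t,\qquad L=\binom tk .$$
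Let $X$ be a universe of $N\ge n$ points. A *dataset* is an $n$-subset of $X$. Throughout, $R$ denotes an $r$-set, $F,T,C$ denote $k$-sets, and $U$ denotes a $t$-set. Expectations over sets are uniform, subject to the relevant disjointness. We write $\log$ for the base-2 logarithm.

**Challenger.** For disjoint $R$ and $F$, let $p_{R,F}$ be the law of the unlearned model $\mathrm{Ul}(\mathrm{Lr}(R\cup F),F)$. This family of laws is the *challenger*. Every family is admissible, since the unreleased learned state may contain the training set, as retraining itself requires. We take the model space to be countable. For general spaces, replace probabilities by densities.

**Game.** A dataset $D$ is split uniformly at random as $(R,F,T)$, and $m\sim p_{R,F}$. The challenge set is $C=F$ if a hidden bit $b$ is $0$, and $C=T$ if $b=1$. The adversary receives $m$ and an oracle that samples from a *sensitivity distribution* on $D$, conditioned on $C$. We assume this distribution has full support. Following [18],
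$$\mathcal Q_D=1-\sup_{\mathcal A}\big|\Pr[\mathcal A=1\mid b=0]-\Pr[\mathcal A=1\mid b=1]\big| .$$
We take the supremum over all white-box adversaries, which may depend on $D$ and need not be efficient. Tu et al. define $\mathcal Q$ using efficient adversaries, but prove both of their guarantees without that restriction. Our counterexamples therefore apply to their definition, while our positive results require the unrestricted supremum.

**Definition 3.1 (Distance to Exact Unlearning).** Let
$$\Delta=\inf_{(\nu_R)}\ \mathbb E_{R,F}\,\mathrm{TV}(p_{R,F},\nu_R),\qquad \sigma=\mathbb E_{R,F,T}\,\mathrm{TV}(p_{R,F},p_{R,T}),\qquad \eta=\mathbb E_D\,(1-\mathcal Q_D),$$
where $(\nu_R)$ ranges over families of laws. The challenger is *exact* if $p_{R,F}$ does not depend on $F$, or equivalently if $\Delta=0$.

**Lemma 3.2 (Optimal Advantage).** *For disjoint $U$ and $C$, let $P_{U,C}=\mathbb E_{R\subset U}\,p_{R,C}$ and $P_U=\mathbb E_{R\subset U}\,p_{R,U\setminus R}$. Then*
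$$1-\mathcal Q_D=\mathbb E_{C\subset D}\,\mathrm{TV}\big(P_{D\setminus C,\,C},\,P_{D\setminus C}\big).$$
*Moreover, $\eta\le\sigma\le2\Delta$.*

The results of this section are proved in Appendix B.

### 3.2 Converse to zero grounding

**Perfect Quality.** Exact challengers have $\mathcal Q_D=1$ for all $D$. Whether they are the only ones depends on the size of the universe.

**Theorem 3.3 (Sharp Converse).**

1. *If $N\ge2t$, every challenger with $\mathcal Q_D=1$ for all datasets $D$ is exact.*
2. *If $n\le N<2t$, some challenger has $\mathcal Q_D=1$ for all $D$, yet $\mathrm{TV}(p_{R,F},p_{R,F'})=1$ for some $R,F,F'$. It fails $(\epsilon,\delta)$-certified removal for every reference learner, every $\epsilon<\infty$ and every $\delta<1/2$.*

Part 1 extends to infinite universes by restriction to finite subsets. The smallest case of part 2 is rock–paper–scissors. Take $r=k=1$ and $N=3$, and release whether the retained point beats the forgotten one. Together with $R$, this bit determines $F$. In the game, however, it is a fair coin given the challenge point, for either value of $b$.

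**Nearly Perfect Quality.** We obtain part 1 from a quantitative statement.

**Theorem 3.4 (Stability).** *If $N\ge2t$, every challenger satisfies*
$$\sigma\le t^2\,12^t\,\eta\qquad\text{and}\qquad \Delta\le 2\lceil k/r\rceil\,t^2\,12^t\,\eta .$$

One might expect a constant polynomial in $L$, since an adversary who knows $C$ has only $L$ candidates for the retain set. For $k=1$ there are just $r+1$ candidates. Nevertheless, the loss is exponential even then.

**Theorem 3.5 (Exponential Instability).** *For all $r,k\ge1$ and $N\ge n$, there is a challenger such that*
$$\mathcal Q_D\ge1-e^{-r/82}\ \text{ for every dataset }D,\qquad \mathrm{TV}(p_{R,F},p_{R,T})\ge\tfrac1{12}\ \text{ for every split }(R,F,T).$$
*In particular, $\Delta\ge1/24$.*

Consequently, the best constant $K$ in the inequality $\Delta\le K\eta$ is infinite for $N<2t$. When $\alpha$ is bounded away from $1$, it is $2^{\Theta(t)}$ for all $N\ge2t$.

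The construction stores a bit in the color counts of $R$ under a released coloring of the universe. Adding one randomly colored point multiplies the generating polynomial of these counts by a linear form. We find a polynomial whose coefficient norm shrinks exponentially under this single multiplication.

### 3.3 Hidden capacity

We next require the challenger to release a useful model, and ask how much it can hide beside it. Fix any learner $\mathrm{Lr}_0$. A challenger *extends* $\mathrm{Lr}_0$ if its output is a pair whose first component $\theta$ has the law of $\mathrm{Lr}_0(R)$, for every $R$ and $F$.

Let $\pi(\cdot\mid U,\theta)$ be the posterior of a uniform $R\subset U$ after observing $\theta\sim\mathrm{Lr}_0(R)$. For a uniform split of a uniform dataset, define
$$W=-\log\pi(R\mid R\cup T,\theta).$$
Its mean is $\log L-I(R;\theta\mid R\cup T)$.

A *secret* is a map $\varphi$ from $k$-sets to $\{0,1\}^\ell$. Its min-entropy on unseen data is
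$$\ell_0=-\log\max_{U,y}\ \Pr_{T\subset X\setminus U}[\varphi(T)=y].$$

**Theorem 3.6 (Hidden Capacity).** *Let $\tau>0$.*

1. *Some challenger extending $\mathrm{Lr}_0$ makes $\varphi(F)$ a function of $(R,m)$ and satisfies, for every $D$,*
$$1-\mathcal Q_D\le\Pr[W<\ell+2\tau\mid D]+2^{-\tau}.$$
2. *If a challenger extends $\mathrm{Lr}_0$ and some function of $(R,m)$ equals $\varphi(F)$ with probability at least $1-\delta$, then*
$$\eta\ge\Pr[W\le\ell_0-\tau]-\delta-2^{-\tau}.$$

For a nearly uniform secret, the least achievable advantage is thus the distribution function of $W$ at $\ell$, up to a shift of $O(\tau+1)$ bits and an error of $2^{-\tau}$. For example, suppose $N\ge2n$ and $\varphi$ is the XOR of an $\ell$-bit attribute that is equidistributed over $X$. Conditioning on all but one point of $T$ gives $\ell_0\ge\ell-1$.

In particular, the less a learner reveals about its retain set, the more an unlearning algorithm can hide about the forget set.

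### 3.4 *SWAP* test

For a split $s$, let $\mathrm{Adv}_s(\mathcal A)=\Pr[\mathcal A=1\mid s,b=0]-\Pr[\mathcal A=1\mid s,b=1]$. The *SWAP* test of [18] takes $s=(R,F,T)$ and $s'=(R,T,F)$, and reports
$$\overline{\mathrm{Adv}}_{\{s,s'\}}(\mathcal A)=\tfrac12\,|\mathrm{Adv}_s(\mathcal A)+\mathrm{Adv}_{s'}(\mathcal A)| .$$

**Proposition 3.7 (Soundness of the Optimized *SWAP* Test).** *For every swap pair,*
$$\sup_{\mathcal A}\overline{\mathrm{Adv}}_{\{s,s'\}}(\mathcal A)=\mathrm{TV}(p_{R,F},p_{R,T}),$$
*and a one-query adversary attains the supremum. The mean of this quantity over datasets and splits is $\sigma$. If $N>n$, then*
$$\sigma/2\le\Delta\le2\Big\lceil\frac{k}{N-n}\Big\rceil\sigma .$$

For $N\ge n+k$, the optimized test therefore determines $\Delta$ within a factor of two.

The order of the supremum and the average matters. For an adversary fixed before the split, the signed *SWAP* statistic is an unbiased estimate of its signed advantage in the full game. Choosing the adversary after the pair gives a different metric. On the challenger of Theorem 3.5, the first mean is at most $e^{-r/82}$ and the second is at least $1/12$.

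### 3.5 Weak adversaries

The experiments in [18] use *weak* adversaries, which query the oracle once. Whether these suffice for the converse depends on the sensitivity distribution.

**Proposition 3.8 (Number of Queries).**

1. *Suppose the sensitivity distribution is uniform and $q<\min(r,k)$. For every $N\ge n$, some non-exact challenger gives all $q$-query adversaries zero advantage on all datasets.*
2. *We have $\mathcal Q_D=1$ if all $k$-query adversaries have zero advantage on $D$. The same holds if all weak adversaries have zero advantage on $D$ under every full-support sensitivity distribution.*

With uniform sensitivity and $\alpha\le1/2$, exactly $k$ queries are therefore needed for Theorem 3.3(1).

## 4 Case study

We evaluate Theorem 3.6 at the default parameters of [18], which are ten classes and $\alpha=0.1$. This is a calculation, and we report no experiments.

**Corollary 4.1 (Keeping Every Forgotten Label).** *Suppose each point has one of ten labels, $\alpha=0.1$ and $k\ge300$. Let $\mathrm{Lr}_0$ be $\epsilon$-differentially private under replacement of one point, with $\epsilon\le1/2$. Then some challenger extending $\mathrm{Lr}_0$ has $\mathcal Q_D\ge1-2^{-0.3k}$ on every dataset, although $(R,m)$ determines the full list of labels of $F$.*

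*Proof.* Let $\varphi(F)$ list the labels in a fixed order of the points, so that $\ell\le3.322k+1$. Two $r$-subsets of $U$ differ by at most $k$ replacements, so $\pi\le e^{k\epsilon}/L$. The standard entropy bound on binomial coefficients gives $\log L\ge4.689k-\log(10k+1)$. Hence, for $k\ge300$,
$$W\ge(4.689-0.722)k-\log(10k+1)\ge\ell+0.6k .$$
Apply Theorem 3.6(1) with $\tau=0.3k$. ∎

Beyond running $\mathrm{Lr}_0$, this challenger needs only one binary matrix–vector product and an XOR.

## 5 Conclusion

We showed that perfect Unlearning Quality characterizes exact unlearning precisely when the universe is at least twice as large as the training set. Nearly perfect Quality limits the length of a hidden secret, but implies closeness to exact unlearning in general only at exponentially small error. The *SWAP* test avoids this loss when its adversary knows the swap pair, which suggests calibrating attacks on the actual retain set.

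Our counterexamples are deliberate constructions, and we make no claim that existing unlearning methods behave like them. We have also not determined the base of the exponential in Theorems 3.4 and 3.5.

## A Additional related work

**Inclusion Matrices.** For $N\ge2t+1$, the qualitative converse can also be deduced from the full rank of set-inclusion matrices [7, 12]. To reach the exact threshold and obtain a constant, we use the classical spectra of Kneser graphs [14] and of the Johnson scheme [6]. Our examples below the threshold use the antisymmetrization familiar from Specht modules and null designs.

**Products of Polynomials.** Enflo's inequality and its refinements [2] bound the coefficient norm of a product from below, independently of the number of variables. Lemma B.2 shows that for the $\ell_1$ norm such a bound must decay exponentially in the degree, even when one factor is linear. We have not found this example in the literature.

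**Information-Theoretic Tools.** Theorem 3.6(1) adapts the leftover hash lemma [9]. Theorem 3.6(2) compares a list of guesses with a prior baseline, as in reconstruction bounds [1, 5]. The term $I(R;\theta\mid R\cup T)$ is a variant of the conditional mutual information of [16]. Proposition 3.7 uses canonical paths [11].

## B Omitted details from Section 3

### B.1 Proof of Lemma 3.2

For either value of $b$, the set $C$ is uniform in $D$. Given $C$, the set $R$ is uniform in $U=D\setminus C$. The forget set is $C$ when $b=0$ and $U\setminus R$ when $b=1$, so the conditional law of $m$ is $P_{U,C}$ or $P_U$, respectively.

The oracle can be simulated from $C$. Conversely, querying until $k$ distinct points appear reveals $C$ almost surely. The optimal advantage is therefore the total variation distance between the two laws of $(C,m)$, which is the stated formula.

Convexity of total variation gives $\eta\le\sigma$. The triangle inequality through $\nu_R$ gives $\sigma\le2\Delta$. ∎

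### B.2 Proof of Theorem 3.3

Part 1 is the case $\eta=0$ of Theorem 3.4, proved in Appendix B.3.

For part 2, let $e=N-n$, so that $0\le e\le r-1$. Choose disjoint ordered blocks $B_0,\dots,B_e$ in $X$, with $|B_0|=3$ and $|B_i|=2$ for $i\ge1$. This is possible because $2e+3\le N$.

Given $(R,F)$, mark the points of $R$ with $1$, the points of $F$ with $2$, and all others with $3$. Suppose the marks on $B_0$ form a permutation of $(1,2,3)$ and those on each other block form a permutation of $(1,3)$. In that case let $h(R,F)$ be the product of the signs of these permutations. Otherwise let $h(R,F)=0$. Transposing two points of one block always negates $h$.

The challenger releases a bit in $\{\pm1\}$ with mean $h(R,F)$. Fix disjoint $U$ and $C$. We show that $P_U$ and $P_{U,C}$ both have mean zero.

- If $h(R,U\setminus R)\neq0$ for some $R\subset U$, then $U$ contains two points of $B_0$. Their transposition permutes the $r$-subsets of $U$ and negates $h$. Hence $\mathbb E_{R\subset U}\,h(R,U\setminus R)=0$.
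- Only $e$ points lie outside $U\cup C$, so one of the $e+1$ blocks lies inside it. If $h(R,C)\ne0$ for some $R\subset U$, then $C$ meets $B_0$ once and misses the other blocks. The block inside $U\cup C$ then has two points in $U$. Their transposition fixes $C$ and gives $\mathbb E_{R\subset U}\,h(R,C)=0$.

By Lemma 3.2, $\mathcal Q_D=1$ for every $D$.

Since $r\ge e+1$, $k\ge1$ and $N-t\ge e+1$, some pair has $h(R,F)\neq0$. Exchanging the marks $2$ and $3$ in $B_0$ gives a set $F'$ with $h(R,F')=-h(R,F)$. The two outputs are deterministic and opposite. Under certified removal, the reference law for $R$ would give each of the two bits probability at most $\delta$. It would also give probability at most $\delta$ to the complement of each bit. Hence $\delta\ge1/2$. ∎

### B.3 Proof of Theorem 3.4

The bound on $\Delta$ follows from the bound on $\sigma$ and Proposition 3.7, since $N-n\ge r$. Both $\sigma$ and $\eta$ are the averages of their values on a uniform $2t$-point sub-universe. It therefore suffices to treat $N=2t$.

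All norms in this subsection are taken with respect to uniform probability measures. For functions $f(R,F)$, $g(U)$ and $u(R)$, define
$$Af(U,C)=\mathbb E_{R\subset U}f(R,C),\qquad Bf(U)=\mathbb E_{R\subset U}f(R,U\setminus R),$$
$$Jg(U,C)=g(U),\qquad \iota u(R,F)=u(R).$$
In $L^2$, the map $B$ is a contraction and $J$ is an isometry. Also, $A\iota=JB\iota$. We use two classical facts.

**Kneser Spectrum [14].** The disjointness matrix on the $r$-subsets of a $(2r+k)$-set has eigenvalues $(-1)^i\binom{t-i}{r-i}$ for $0\le i\le r$.

For fixed $C$, the condition $R\subset U$ says that $R$ is disjoint from the $r$-set $X\setminus(U\cup C)$. So $A$ is block diagonal, and each block is this matrix divided by $L$. Hence $A$ is invertible, with $\|A^{-1}\|_{2\to2}\le L$.

**Johnson Scheme [6].** The functions on $t$-subsets of a $2t$-set decompose orthogonally as $V_0\oplus\dots\oplus V_t$. The space $V_j$ is spanned by the products $\prod_{i=1}^j(\mathbf 1[x_i\in U]-\mathbf 1[y_i\in U])$ over $2j$ distinct points. The range of $B\iota$ is $V_0\oplus\dots\oplus V_r$. For $g\in V_j$, the average of $g(U')$ over $|U'\setminus U|=d$ equals $\phi_j(d)g(U)$, where
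$$\phi_j(d)=\sum_{l=0}^j(-1)^la_l\frac{\binom dl}{\binom tl},\qquad a_l=\binom jl\frac{\binom{2t+1-j}{l}}{\binom tl}.$$

Complementation acts on $V_j$ as $(-1)^j$. Thus $\phi_j(d)=(-1)^j\phi_j(t-d)$, that is,
$$\phi_j(d)=(-1)^j\sum_{l=0}^j(-1)^la_l\frac{\binom{t-d}l}{\binom tl}.\tag{1}$$

The main step is to show that $M=BA^{-1}J$ has no fixed vectors beyond those coming from exact challengers.

**Lemma B.1.** *For $r<j\le t$, the operator $M$ acts on $V_j$ as a scalar $\lambda_j$ with $|1-\lambda_j|\ge t^{-2}$.*

*Proof.* Let $g\in V_j$ and $f=A^{-1}Jg$, and fix $U$. For $0\le i\le r$, let $f_i$ be the average of $f(R,F)$ over pairs with $F\subset U$ and $|R\setminus U|=i$. Then $f_0=Mg(U)$.

For $k\le d\le t$, average the identity $Af(U',C)=g(U')$ over disjoint pairs with $C\subset U$ and $|U'\setminus U|=d$. For uniform $R\subset U'$, the number $|R\setminus U|$ is hypergeometric. By symmetry under the permutations that preserve $U$,
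$$\frac1L\sum_{i=0}^r\binom di\binom{t-d}{r-i}f_i=\phi_j(d)\,g(U),\qquad d=k,\dots,t.$$

The left side is a polynomial in $d$ of degree at most $r$, and its value at $d=0$ is $f_0$. At the $r+1$ points $d=k,\dots,t$, all terms of (1) with $l>r$ vanish. The left side therefore equals, as a polynomial, $g(U)$ times the truncation of (1) to $l\le r$. Setting $d=0$, and then using $\phi_j(0)=1$, gives
$$\lambda_j=(-1)^j\sum_{l=0}^r(-1)^la_l,\qquad 1-\lambda_j=(-1)^j\sum_{l=r+1}^j(-1)^la_l .$$

We have $a_0=1$ and $a_l\ge\binom jl\ge1$. For $0\le l<j$, the ratios
$$\rho_l=\frac{a_{l+1}}{a_l}=\frac{j-l}{t-l}\cdot\frac{2t+1-j-l}{l+1}$$
decrease strictly. They are rationals with denominators at most $t^2$, so $\rho_l\ne1$ implies $|a_{l+1}-a_l|\ge t^{-2}$. There are three cases.

- If $j=r+1$, then $|1-\lambda_j|=a_j\ge1$.
- If $j\ge r+2$ and $\rho_{r+1}<1$, then $a_{r+1}>\dots>a_j$. Hence $|1-\lambda_j|\ge a_{r+1}-a_{r+2}\ge t^{-2}$.
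- If $j\ge r+2$ and $\rho_{r+1}\ge1$, then $a_0<\dots<a_r$. For odd $r$, we get $|\lambda_j|\ge a_1-a_0\ge j-1\ge2$. For even $r$, we have $r\ge2$ and $|\lambda_j|\ge a_0+(a_2-a_1)\ge1+t^{-2}$.

In each case $|1-\lambda_j|\ge t^{-2}$. ∎

Now take any $f$ and put $E=Af-JBf$. Write $Bf=B\iota u+g_1$, where $g_1\in\bigoplus_{j>r}V_j$. Since $A\iota=JB\iota$,
$$f-\iota u=A^{-1}Jg_1+A^{-1}E.\tag{2}$$
Applying $B$ gives $(I-M)g_1=BA^{-1}E$. By Lemma B.1, $\|g_1\|_2\le t^2L\|E\|_2$.

There are $\binom{2t}tL\le4^tL$ pairs $(U,C)$, so $\|E\|_2\le2^t\sqrt L\,\|E\|_1$. Substituting in (2),
$$\|f-\iota u\|_1\le(t^2L^2+L)\|E\|_2\le2t^2L^{5/2}2^t\|E\|_1 .$$

Apply this to $f_m(R,F)=p_{R,F}(m)$ for each model $m$, obtaining $u_m$ and $E_m$. Lemma 3.2 gives $\sum_m\|E_m\|_1=2\eta$, and the triangle inequality gives $\sigma\le\sum_m\|f_m-\iota u_m\|_1$. Since $L\le2^{t-1}$ and $2^{7/2}<12$,
$$\sigma\le4t^2L^{5/2}2^t\eta\le t^2\,12^t\,\eta.\qquad∎$$

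### B.4 Proof of Theorem 3.5

For a polynomial or power series, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it is multiplicative for factors in disjoint variables. We identify a probability vector $\mu$ with the linear form $\mu(z)=\sum_i\mu_iz_i$.

**Lemma B.2.** *For every $d\ge0$, there are a probability vector $\mu$ with $\mu_0>1/3$ and a real homogeneous polynomial $g$ of degree $d$ such that*
$$\|g\|=1,\qquad\|\mu g\|\le10\cdot1.05^{-\lfloor d/4\rfloor}.$$

*Proof.* Let $q=\lfloor d/4\rfloor$. If $1.05^q<10$, take $\mu=z_0$ and $g=z_0^d$. Assume from now on that $1.05^q\ge10$.

*One variable.* For $x\in[1,2]$, write $(1-z)e^{xz}=\sum_ic_i(x)z^i$. Then $c_0=1$, and $c_i(x)=x^{i-1}(x-i)/i!$ for $i\ge1$. Throughout $[1,2]$, the coefficients $c_0,c_1$ are nonnegative and all others are nonpositive. Evaluating the series at $z=1$ and $z=2$ therefore gives
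$$\sum_i|c_i(x)|=2x,\qquad\sum_i2^i|c_i(x)|=e^{2x}+2(2x-1).\tag{3}$$

*Many variables.* Define, coefficient by coefficient,
$$G_x=2^{-qx}\prod_{i=1}^q(1-z_i)e^{xz_i},\qquad\Gamma=\int_1^2G_x\,dx .$$
By (3), $\|G_x\|=(2x\,2^{-x})^q$. This equals $1$ at $x=1$ and at $x=2$. With $S=z_1+\dots+z_q$, we have $\partial_xG_x=(S-q\ln2)G_x$. Hence
$$\|(S-q\ln2)\Gamma\|=\|G_2-G_1\|\le2 .$$

No coefficient of $G_x$ changes sign on $[1,2]$, so $\|\Gamma\|=\int_1^2(2x\,2^{-x})^q\,dx$. The function $2x\,2^{-x}$ is log-concave and exceeds $1.05$ at both $x=1.3$ and $x=1.6$. Thus $\|\Gamma\|\ge0.3\cdot1.05^q$.

*Truncation.* Let $\Gamma'$ consist of the terms of $\Gamma$ of total degree at most $d$. On $[1,2]$ we have $2x-1\le2^x$, so
$$2^{-x}\big(e^{2x}+2(2x-1)\big)\le e^4/4+2<16 .$$
The second identity in (3) now gives $\|\Gamma-\Gamma'\|\le2^{-d}16^q\le1$. It follows that
$$\|\Gamma'\|\ge0.2\cdot1.05^q,\qquad\|(S-q\ln2)\Gamma'\|\le2+q(1+\ln2)\le2q(1+\ln2).$$

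*Homogenization.* Let $\Gamma_v$ be the coefficient of $z^v$ in $\Gamma$, and put
$$\tilde g=\sum_{|v|\le d}\Gamma_v\,(-z_0)^{d-|v|}z^v,\qquad\mu(z)=\frac{S+(q\ln2)z_0}{q(1+\ln2)}.$$
Then $\mu_0=\ln2/(1+\ln2)>1/3$ and $\|\tilde g\|=\|\Gamma'\|$. The polynomial $q(1+\ln2)\,\mu\tilde g$ is the homogenization of $(S-q\ln2)\Gamma'$ by the variable $-z_0$, so $\|\mu\tilde g\|\le2$. Take $g=\tilde g/\|\tilde g\|$. ∎

**Colors.** Apply Lemma B.2 with $d=r-1$. Since $\lfloor(r-1)/4\rfloor\ge r/4-1$ and $(\ln1.05)/4>1/82$,
$$\|\mu g\|\le10.5\,e^{-r/82}.$$

Let $\gamma=1/(3k)$. In both $\mu$ and $g$, replace $z_0$ by a convex combination of $z_0$ and two new variables $z_+,z_-$, chosen so that $\mu_+=\mu_-=\gamma/2$. This sends $z_0^i$ to a homogeneous polynomial of degree $i$ in these three variables, with nonnegative coefficients summing to one. It therefore preserves $\|g\|$ and $\|\mu g\|$.

We call the indices of the variables *colors*. A colored $k$-set has *type* $c\in\{+,-\}$ if exactly one of its points has a color in $\{+,-\}$, and that color is $c$. Under independent colors from $\mu$, a $k$-set has a type with probability
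$$\beta=k\gamma(1-\gamma)^{k-1}\in[2/9,\,1/3].$$

**Challenger.** Given $(R,F)$, the challenger proceeds as follows.

1. Draw a monomial $z^v$ with probability $|g_v|$, and independently draw $c$ uniformly from $\{+,-\}$.
2. Assign the $r$ colors of the monomial $z^vz_c$ to the points of $R$ in uniformly random order. Color the points of $X\setminus R$ independently from $\mu$. Call the resulting coloring $\chi$.
3. If $c=+$ and $F$ has type $-$, let $\omega=\operatorname{sgn}g_v$. If $c=-$ and $F$ has type $+$, let $\omega=-\operatorname{sgn}g_v$. Otherwise let $\omega$ be a uniform sign.
4. Release $(\chi,\omega)$.

We can write
$$p_{R,F}(\chi,\omega)=\tfrac12\big(w_R(\chi)+\omega\,h_{R,F}(\chi)\big),$$
where $w_R$ is the law of $\chi$ and does not depend on $F$.

Consider a signed measure on the colorings of a set that is invariant under permutations of the set. It is determined by its generating polynomial, whose coefficient of $z^v$ is the total mass of the colorings with color counts $v$. The $\ell_1$ norm of the measure equals the norm of the polynomial. The same holds for two disjoint sets that are permuted separately, using variables $z$ and $y$.

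The measure $h_{R,F}$ is the product of independent $\mu$-colors outside $R\cup F$ and the signed measure on $(R,F)$ with polynomial
$$H(z,y)=\frac\beta4\,g(z)\,(z_+y_--z_-y_+)\,\mu'(y)^{k-1}.$$
Here $\mu'$ is $\mu$ conditioned on the colors other than $+$ and $-$. The terms containing $y_-$ and those containing $y_+$ share no monomial, so $\|H\|=\beta/2$.

**Small Advantage.** The $w_R$ terms cancel in $P_{U,C}-P_U$. Averaging over $R\subset U$ symmetrizes the coloring of $U$ and leaves its color counts unchanged. Hence:

- $\mathbb E_{R\subset U}\,h_{R,U\setminus R}$ has polynomial $H(z,z)=0$ on $U$, and so vanishes.
- $\mathbb E_{R\subset U}\,h_{R,C}$ has polynomial $\mu(z)^kH(z,y)$ on $(U,C)$, with independent $\mu$-colors elsewhere.

For every $U$ and $C$, it follows that
$$\mathrm{TV}(P_{U,C},P_U)=\tfrac12\|\mu(z)^kH\|\le\frac\beta4\|\mu g\|\le e^{-r/82}.$$
Lemma 3.2 gives the bound on $\mathcal Q_D$.

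**Large Dependence on $F$.** For any split, $\mathrm{TV}(p_{R,F},p_{R,T})=\frac12\sum_\chi|h_{R,F}(\chi)-h_{R,T}(\chi)|$. Consider the colorings in which $F$ has a type and $T$ does not. On these, $h_{R,T}$ vanishes and $|h_{R,F}|$ has total mass $(1-\beta)\|H\|$. The symmetric statement holds on the disjoint set of colorings with the roles reversed. Therefore
$$\mathrm{TV}(p_{R,F},p_{R,T})\ge\frac{\beta(1-\beta)}2\ge\frac7{81}>\frac1{12}.$$
Finally, $\Delta\ge\sigma/2\ge1/24$. ∎

### B.5 Proof of Theorem 3.6

**Part 1.** Fix an injective encoding $R\mapsto\langle R\rangle$ by binary vectors of a common length. The challenger draws $\theta\sim\mathrm{Lr}_0(R)$ and an independent uniform binary matrix $H$ with $\ell$ rows. It releases
$$\theta,\qquad H,\qquad H\langle R\rangle\oplus\varphi(F).$$
Anyone holding $R$ can recover $\varphi(F)$.

Fix $D$. The law of $(C,R,\theta,H)$ is the same for both values of $b$. Condition on $(C,\theta)$, and let $U=D\setminus C$ and $\pi=\pi(\cdot\mid U,\theta)$. The last component of the model is $H\langle R\rangle\oplus\psi_b(R)$, where $\psi_0(R)=\varphi(C)$ and $\psi_1(R)=\varphi(U\setminus R)$.

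Let $\mathcal G=\{R\subset U:\pi(R)\le2^{-\ell-2\tau}\}$ and $w=\pi(\mathcal G)$, and define
$$\xi_{b,H}(y)=\sum_{R\in\mathcal G}\pi(R)\,\mathbf 1\big[H\langle R\rangle\oplus\psi_b(R)=y\big].$$
Two distinct sets give the same $y$ with probability exactly $2^{-\ell}$ over $H$. Expanding the square gives
$$\mathbb E_H\sum_y\big(\xi_{b,H}(y)-w2^{-\ell}\big)^2\le\sum_{R\in\mathcal G}\pi(R)^2\le2^{-\ell-2\tau}.$$
By Cauchy–Schwarz, $\mathbb E_H\sum_y|\xi_{b,H}(y)-w2^{-\ell}|\le2^{-\tau}$ for each $b$.

The sets in $\mathcal G$ thus contribute at most $2^{-\tau}$ to the total variation distance between the two conditional laws. The remaining sets contribute at most $1-w$. The average of $1-w$ over $(C,\theta)$ is $\Pr[W<\ell+2\tau\mid D]$, and Lemma 3.2 finishes the proof.

**Part 2.** Let $\mathrm{dec}(R,m)$ be the given function. The adversary learns $C$, sets $U=D\setminus C$, and forms the list
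$$\mathcal L=\{R'\subset U:\ \pi(R'\mid U,\theta)\ge2^{\tau-\ell_0}\}.$$
This list has at most $2^{\ell_0-\tau}$ members. The adversary outputs $1$ if $\mathrm{dec}(R',m)=\varphi(C)$ for some $R'\in\mathcal L$.

Let $D$ be uniform. If $b=0$, then $U=R\cup T$. The adversary outputs $1$ whenever $W\le\ell_0-\tau$ and decoding from the true $R$ succeeds. This has probability at least $\Pr[W\le\ell_0-\tau]-\delta$.

If $b=1$, then $U=R\cup F$. Given $(R,F,m)$, the decoded values are fixed and $C=T$ is uniform in $X\setminus U$. The adversary outputs $1$ with probability at most $|\mathcal L|\,2^{-\ell_0}\le2^{-\tau}$.

The difference between these two probabilities is at most $\eta$. ∎

### B.6 Proof of Proposition 3.7

Let $a_F(m)$ and $a_T(m)$ be the probabilities that $\mathcal A$ outputs $1$ on $m$ when its oracle samples from $F$ and from $T$, respectively. Then
$$\mathrm{Adv}_s+\mathrm{Adv}_{s'}=\sum_m\big(a_F(m)-a_T(m)\big)\big(p_{R,F}(m)-p_{R,T}(m)\big).$$
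The absolute value of this sum is at most $2\,\mathrm{TV}(p_{R,F},p_{R,T})$. Equality holds for the adversary that draws one point $x$ and outputs $1$ exactly when the statements "$x\in F$" and "$p_{R,F}(m)\ge p_{R,T}(m)$" have the same truth value.

The lower bound on $\Delta$ is in Lemma 3.2. For the upper bound, fix $R$ and let $e=N-n\ge1$, so that $|X\setminus R|=2k+e$. Take $\nu_R=\mathbb E_{F'}\,p_{R,F'}$. By convexity,
$$\mathbb E_F\,\mathrm{TV}(p_{R,F},\nu_R)\le\mathbb E_{F,F'}\,\mathrm{TV}(p_{R,F},p_{R,F'}),$$
where $F$ and $F'$ are independent uniform $k$-subsets of $X\setminus R$.

Two such sets whose union has at most $k+e$ points are both disjoint from a third. By replacing at most $e$ points at a time, we can join any $F$ and $F'$ by a walk of length at most $2\lceil k/e\rceil$ in which consecutive sets are disjoint.

For each value of $|F\cap F'|$, fix one such walk and apply a uniform permutation of $X\setminus R$. The endpoints become a uniform pair with that intersection size, and each step becomes a uniform disjoint pair. The triangle inequality, averaged over intersection sizes and over $R$, gives $\Delta\le2\lceil k/e\rceil\sigma$. ∎

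### B.7 Proof of Proposition 3.8

**Part 1.** Choose $q+1$ disjoint pairs $(x_i,y_i)$ in $X$. The challenger releases a sign with mean
$$h(R,F)=\prod_{i=0}^{q}\big(\mathbf 1[x_i\in F,\ y_i\in R]-\mathbf 1[x_i\in R,\ y_i\in F]\big).$$
Since $q+1\le\min(r,k)$, some split has $h(R,F)\ne0$. For that split $h(R,T)=0$, so the challenger is not exact.

Fix $D$, $b$ and the $q$ oracle answers. If some pair is not contained in $D$, then $h$ vanishes on all splits of $D$. Otherwise, some pair contains none of the answers. Its transposition permutes the splits, preserves the likelihood of the answers, and negates $h$.

In both cases the released sign is uniform given the answers. The answers have the same law for both values of $b$, so the advantage is zero.

**Part 2.** Put $Z_C=P_{D\setminus C,\,C}-P_{D\setminus C}$. By Lemma 3.2, it suffices to show that $Z_C=0$ for all $C\subset D$.

A sequence of $k$ answers that lists all of $C$ has positive probability, and it can arise only from the challenge set $C$. Zero advantage for all $k$-query adversaries therefore gives $Z_C=0$.

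For weak adversaries, let the sensitivity distribution be proportional to positive weights $w$. Zero advantage says that, for every $x\in D$,
$$\sum_{C\ni x}\frac{w(x)}{w(C)}\,Z_C=0 .$$
Fix $C_0$ and $x\in C_0$. Take $w=\varepsilon$ on $C_0$ and $w=1$ elsewhere, and let $\varepsilon\to0$. The coefficient of $Z_{C_0}$ stays equal to $1/k$, while all other coefficients tend to zero. Hence $Z_{C_0}=0$. ∎
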